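# Riccati Duality and Computability in Optimal Coherent Control of Finite-Level Quantum Systems with Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon mean square optimal control of a finite-level open quantum plant governed by a quasilinear Hudson–Parthasarathy equation with vacuum inputs. The controller is an arbitrary causal quantum system which acts through quadratically penalised Hamiltonian couplings. It receives some of the output fields, and the others are lost. We assume that the actuation operators and the coupling operators of the accessible channels have no common nontrivial invariant subspace. Under this condition, the optimal cost is the limit of a nondecreasing sequence of values of semidefinite programs. These programs express an operator Riccati inequality for polynomials in the plant variables and linearly filtered lost fields. The same cost is the infimum over stabilising time-invariant finite-level controllers, and it can be computed to any accuracy from algebraic data. Without the condition, the optimal cost is uncomputable even for asymptotically stable plants. As an application, for almost every plant and cost with at least two channels, coherent feedback with sufficiently small losses outperforms all measurement-based feedback.

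## 1. Introduction

A basic question about an open quantum system is how well it can be controlled when the controller may itself be any quantum system. For finite-level plants, the difficulty comes from losses. Part of the emitted field escapes and stays correlated with the plant, so the relevant state involves the whole history of that field. There is also no evident bound on the size of a good controller.

Vladimirov and Petersen [22] showed that finite-level systems obey quasilinear quantum stochastic differential equations (QSDEs) with closed moment dynamics. They used this to design a Kalman-like observer and proposed extending the method of moments to mean square optimal control. We carry out such an extension for coherent feedback with direct coupling [25] and arbitrary losses. The moment equations remain closed when the plant variables are supplemented by linear filters of the *lost* fields. This gives a hierarchy of lower bounds on the cost of every controller. Our main result, Theorem 3.2, is that the bounds converge to the optimal cost, which is also approached by finite-level controllers. Its only hypothesis on the plant is the irreducibility condition (C) of Section 2. This condition holds generically as soon as there is one actuator and one channel is accessible with positive efficiency.

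Coherent mean square optimal control was formulated for linear plants in [16]. For quasilinear plants, deterministic controls are treated in [23]. For a qubit, [1] explores coherent feedback numerically with a two-level controller. A sum-of-squares hierarchy for measurement-based feedback with a prescribed measurement is given in [12], with convergence proved when the value function is smooth. Advantages of coherent over measurement-based feedback have been established for particular tasks [10, 14, 18].

Several ideas are borrowed. Discrete-time quantum strategies can be described by reduced density matrices and semidefinite programs [2, 6, 9], whose size grows exponentially with the horizon in the presence of noise. Our use of small auxiliary vectors in Section 5 adapts the catalyst argument of [3, 24]; in [24], the passage to continuous time is left open. Purification of a plant by a downstream system appears in [20]. The separation argument follows the pattern of convex duality in classical control [21] and noncommutative positivity [11]. What has to be added is a realisation of abstract stationary moments by feedback, with a cost estimate that does not depend on the norm of the control operators.

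Section 2 sets up the control problem. Section 3 derives the hierarchy and states the main theorem, which is proved in Sections 4 and 5. Section 6 deals with computability, and Section 7 with measurement-based feedback. Section 8 gives an example with Pauli matrices, and Section 9 concludes.

## 2. Quasilinear plant with coherent feedback and losses

Let the initial plant variables $X_1,\dots,X_n$, with $n=d^2-1$, form a basis of the traceless Hermitian matrices on $\mathbb C^d$. Their products are affine in $X$, as in [22]. The plant has a Hamiltonian $H$ and interacts with $r$ vacuum fields, with annihilation processes $\mathsf A_k$, through matrices $\Lambda_k$. In terms of the self-adjoint coupling operators of [22], $\Lambda_k=L_{r+k}-iL_k$. The generator is
$$\mathcal G(x)=G^\dagger x+xG+\sum_k\Lambda_k^\dagger x\Lambda_k,\qquad G:=-iH-\tfrac12\sum_k\Lambda_k^\dagger\Lambda_k .$$
The channels are divided into an *accessible* set $\mathsf o$ and a *lost* set $\mathsf l$, either of which may be empty. A channel $\Lambda$ of efficiency $\eta$ counts as an accessible channel $\sqrt\eta\,\Lambda$ and a lost channel $\sqrt{1-\eta}\,\Lambda$.

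The controller has a separable initial space $\mathfrak K$ and is initially independent of the plant and fields. At time $t$, it also holds the Fock space $\mathfrak F^{\mathsf o}_t$ of the accessible fields on $[0,t]$. An *admissible control* is a family of self-adjoint operators $z_1(t),\dots,z_s(t)$ on $\mathfrak K\otimes\mathfrak F^{\mathsf o}_t$, strongly measurable and locally bounded in $t$. No bound common to all controls is imposed. Given Hermitian actuation matrices $F_1,\dots,F_s$, the unitary evolution [13] is
$$dU=\Big(\sum_k(\Lambda_k\,d\mathsf A_k^\dagger-\Lambda_k^\dagger\,d\mathsf A_k)+\Big(G-i\sum_jF_jz_j(t)\Big)dt\Big)U .\tag{2.1}$$
It is obtained from the uncontrolled evolution $U^0$ by a Dyson series. We purify the initial state and write $\Psi_t$ for the state vector at time $t$. With $u_j:=U^\dagger z_jU$, the Heisenberg dynamics are
$$dX=\Big(AX+b+\sum_j i[F_j,X]u_j\Big)dt+B(X)\,dW,$$
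where $A$, $b$, $B$ and the quantum Wiener process $W$ are as in [22, Theorem 3.1].

For Hermitian matrices $Q,S_1,\dots,S_s$, evolved with the plant, the cost and its optimal value are
$$V(z):=\limsup_{T\to\infty}\frac1T\int_0^T\mathbf E\Big(Q+\sum_j(2S_ju_j+u_j^2)\Big)dt,\qquad \gamma_*:=\inf_zV(z).\tag{2.2}$$
Any mean square cost in $(X,u)$ with a positive definite control weight takes this form after a linear change of $u$. The case $F_j=0$ is coherent filtering.

The definition allows the controller to apply isometries to its own space at finitely many times. Indeed, an isometry extends to a unitary with an ancilla in $\mathfrak K$, and this unitary can be absorbed into the later $z_j(t)$. In particular, the controller may measure its space and act on the outcome.

A *finite-level controller* is a time-invariant quasilinear system on $\mathbb C^D$. It has a Hamiltonian $H_c$, coupling operators $v_k$ to the accessible outputs, coupling operators $w_i$ to vacuum fields of its own, and Hermitian outputs $\zeta_j$. If $R_t$ is its unitary evolution, then $z_j(t)=R_t^\dagger\zeta_jR_t$. By the series product [8], the closed loop has the coupling operators $\Lambda_k+v_k$ for $k\in\mathsf o$, $\Lambda_k$ for $k\in\mathsf l$, and $w_i$. Its counterpart of $G$ is
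$$G+G_c-\sum_{k\in\mathsf o}\Lambda_kv_k^\dagger-i\sum_jF_j\zeta_j,\tag{2.3}$$
where $G_c$ acts only on $\mathbb C^D$. The controller is *stabilising* if the closed-loop state converges to a unique invariant state, that is, if the closed-loop matrix $A$ is Hurwitz.

We will use the following condition.

**(C)** The matrices $F_1,\dots,F_s$ and $\Lambda_k$, $k\in\mathsf o$, have no common invariant subspace other than $\{0\}$ and $\mathbb C^d$.

It places no restriction on $H$ or on the lost channels.

## 3. Moment dynamics and Riccati inequalities

Extend the lost fields to negative times by the vacuum. At time $t$, label their past by the age $\tau\ge0$, which refers to time $t-\tau$. The past is then described by a fixed Fock space $\mathfrak L$ over $L^2(\mathbb R_+,\mathbb C^{\mathsf l})$. Let $\mathfrak L_T$ be its factor for ages up to $T$. Write $a(f)$ for the annihilation operators and $\mathcal W(f):=e^{a(f)^\dagger-a(f)}$. Also put
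$$f_t:=f(\cdot+t),\qquad \Lambda[c]:=\sum_{k\in\mathsf l}\overline{c_k}\Lambda_k,\qquad\lambda^2:=\sum_{k\in\mathsf l}\|\Lambda_k\|^2 .$$

The control does not act on the lost fields. Annihilating lost quanta in $\Psi_t$ at given times therefore inserts the corresponding matrices $\Lambda_k$ between the unitary propagators of (2.1). Hence, for every admissible control,
$$\|a(f^1)\cdots a(f^k)\Psi_t\|\le\prod_{i=1}^k\lambda\|f^i\|_{L^1}.\tag{3.1}$$

Let $\mathcal T_t$ be the uncontrolled Heisenberg semigroup on bounded operators on $\mathbb C^d\otimes\mathfrak L$. Its predual increases all ages by $t$, applies $U^0_t$ to fresh vacuum fields, and traces out the accessible ones. Thus $\mathcal T_t$ is normal and contractive, and for $t\le T$ it maps operators on $\mathbb C^d\otimes\mathfrak L_T$ to operators on $\mathbb C^d\otimes\mathfrak L_{T-t}$. The quantum Ito formula gives
$$\mathcal T_t(x\mathcal W(f))=x_t\mathcal W(f_t),\qquad \dot x_t=\mathcal G(x_t)+\Lambda[f(t)]^\dagger x_t-x_t\Lambda[f(t)]-\tfrac12|f(t)|^2x_t,\quad x_0=x.\tag{3.2}$$
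Let $\rho(t)$ and $\nu_j(t)$ be the reductions of $|\Psi_t\rangle\langle\Psi_t|$ and $z_j(t)|\Psi_t\rangle\langle\Psi_t|$ to $\mathbb C^d\otimes\mathfrak L$. Variation of constants in (2.1) yields, for bounded $Y$,
$$\operatorname{Tr}(\rho(t+\delta)Y)=\operatorname{Tr}(\rho(t)\mathcal T_\delta Y)+\sum_j\int_0^\delta\operatorname{Tr}\big(\nu_j(t+\delta-\tau)\,i[F_j,\mathcal T_\tau Y]\big)d\tau.\tag{3.3}$$

Now let $\mathcal V_N$ consist of the functions $e^{-\tau}p(\tau)$, where $p$ is a $\mathbb C^{\mathsf l}$-valued polynomial of degree less than $N$. This space is invariant under differentiation. Let $\mathcal P_N$ be the finite-dimensional space of polynomials of degree at most $N$ in $a(f),a(f)^\dagger$, $f\in\mathcal V_N$, with $d\times d$ matrix coefficients. Put $\mathcal V:=\bigcup_N\mathcal V_N$ and $\mathcal P:=\bigcup_N\mathcal P_N$.

On scalar polynomials in the annihilation operators, define $\mathcal D$ by the Leibniz rule and
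$$\mathcal Da(f):=a(f')+\Lambda[f(0)].$$
For such polynomials $p,q$ and a matrix $x$, set
$$\mathcal G(p^\dagger xq):=p^\dagger\mathcal G(x)q+(\mathcal Dp)^\dagger xq+p^\dagger x\,\mathcal Dq.\tag{3.4}$$
By normal ordering, this extends $\mathcal G$ to $\mathcal P$, and each $\mathcal P_N$ is invariant. Applied termwise to the normally ordered series for $x\mathcal W(f)$, it gives the derivative of (3.2) at $t=0$. The Ito formula, whose use for polynomials is justified by (3.1), gives the moment equations
$$\frac d{dt}\mathbf EP=\mathbf E\Big(\mathcal G(P)+\sum_j i[F_j,P]u_j\Big),\qquad P\in\mathcal P.\tag{3.5}$$

Define $\gamma_N$ as the supremum of the real numbers $\gamma$ for which there are $P=P^\dagger$, $K_j$ and finitely many $Y_i$ in $\mathcal P_N$ with
$$K_j+K_j^\dagger=-2S_j-i[F_j,P],\qquad Q+\mathcal G(P)-\sum_jK_j^\dagger K_j-\gamma=\sum_iY_i^\dagger Y_i.\tag{3.6}$$
This is a Riccati inequality with a sum-of-squares certificate, and it is a semidefinite program. Indeed, let $\mathbf y$ be a column of basis elements of $\mathcal P_N$ and write $K_j=k_j^*\mathbf y$. The second relation then says that $Q+\mathcal G(P)-\gamma=\mathbf y^\dagger\Gamma\mathbf y$ with $\Gamma\succeq\sum_jk_jk_j^*$, which is a linear matrix inequality by the Schur complement. Clearly $\gamma_0\le\gamma_1\le\cdots$. Put $\gamma_\infty:=\lim_N\gamma_N$.

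**Theorem 3.1.** *For every plant, initial state and admissible control, $V(z)\ge\gamma_\infty$.*

*Proof.* The operators $u_j$ commute with the elements of $\mathcal P$ taken at the same time. By (3.5) and (3.6),
$$\frac d{dt}\mathbf EP+\mathbf E\Big(Q+\sum_j(2S_ju_j+u_j^2)\Big)=\gamma+\sum_i\mathbf E\,Y_i^\dagger Y_i+\sum_j\mathbf E\,(u_j-K_j)^\dagger(u_j-K_j).\tag{3.7}$$
By (3.1), $\mathbf EP$ is bounded in time. Time averaging gives $V(z)\ge\gamma$. ∎

The main result is the converse.

**Theorem 3.2.** *Suppose (C) holds. Then, for every initial plant state,*
$$\lim_{N\to\infty}\gamma_N=\gamma_*=\inf\{V(z):\ z\text{ is produced by a stabilising finite-level controller}\}.$$

## 4. Stationary solutions of the moment equations

Condition (C) is not needed in this section. We first find a formal stationary solution of (3.5) whose cost is at most $\gamma_\infty$.

**Lemma 4.1.** *There are Hermitian linear functionals $\omega,\omega_1,\dots,\omega_s$ on $\mathcal P$ and numbers $e_j\ge0$ such that $\omega(I)=1$ and, for all $Y\in\mathcal P$,*
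$$\omega(Y^\dagger Y)\ge0,\qquad|\omega_j(Y)|^2\le e_j\,\omega(Y^\dagger Y),\tag{4.1}$$
$$\omega(\mathcal G(Y))+\sum_j\omega_j(i[F_j,Y])=0,\tag{4.2}$$
$$\omega(Q)+\sum_j(2\omega_j(S_j)+e_j)\le\gamma_\infty.\tag{4.3}$$

*Proof.* For Hermitian $x,x'\in\mathcal P$, write $x\ll x'$ if $x'-x+\mathcal G(P)$ is a sum of squares for some Hermitian $P$ with scalar coefficients. This relation is additive and transitive. We claim that every Hermitian $x$ satisfies $x\ll c$ for some constant $c$.

Fix a basis of $\mathcal V_N$, and let $m_k$ be the column of monomials of degree $k$ in the corresponding annihilation operators. For $k\ge1$,
$$\mathcal Dm_k=\mathsf Bm_k+w.$$
Here all eigenvalues of the scalar matrix $\mathsf B$ equal $-k$, and the entries of $w$ are combinations of those of $m_{k-1}$ with matrix coefficients. Let the Hermitian matrix $\Gamma$ solve $\mathsf B^*\Gamma+\Gamma\mathsf B=-2I$. By (3.4),
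$$w^\dagger\Gamma^2w-m_k^\dagger m_k-\mathcal G(m_k^\dagger\Gamma m_k)=(m_k-\Gamma w)^\dagger(m_k-\Gamma w).$$
Hence $m_k^\dagger m_k\ll c\,m_{k-1}^\dagger m_{k-1}$ for some $c$. By induction, $p^\dagger p$ is dominated by a constant for every matrix polynomial $p$ in annihilation operators. Every Hermitian $x$ is a sum of terms $p^\dagger q+q^\dagger p\ll p^\dagger p+q^\dagger q$, which proves the claim.

For Hermitian $x,y_1,\dots,y_s\in\mathcal P$, let $\varphi(x,y)$ be the supremum of $\gamma$ in (3.6) over all $N$, with $(Q,2S_j)$ replaced by $(x,y_j)$. Taking $K_j=-y_j/2$ and using the claim shows that $\varphi>-\infty$. The function $\varphi$ is concave, because for $0\le t\le1$ and $\bar K=tK+(1-t)K'$,
$$tK^\dagger K+(1-t)K'^\dagger K'-\bar K^\dagger\bar K=t(1-t)(K-K')^\dagger(K-K').$$
Theorem 3.1 gives $\varphi(Q,2S)=\gamma_\infty<\infty$, so concavity makes $\varphi$ finite everywhere. By the Hahn–Banach theorem, there are real linear functionals $\omega,\omega_j$ with
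$$\varphi(x,y)\le\gamma_\infty+\omega(x-Q)+\sum_j\omega_j(y_j-2S_j)$$
for all $(x,y)$. Extend them complex linearly to $\mathcal P$.

Adding a constant to $x$ adds that constant to $\varphi$, so $\omega(I)=1$. Adding $Y^\dagger Y$ to $x$ does not decrease $\varphi$, so $\omega$ is positive. Adding $(\mathcal G(P),i[F_j,P])$ to $(x,y_j)$ leaves $\varphi$ unchanged, which gives (4.2). Finally, $\varphi\ge0$ at $x=\sum_jK_j^\dagger K_j$, $y_j=-K_j-K_j^\dagger$. This gives (4.3) with
$$e_j:=\sup_{K\in\mathcal P}\big(2\operatorname{Re}\omega_j(K)-\omega(K^\dagger K)\big).$$
Optimising over scalar multiples of $K$ gives the second inequality in (4.1). ∎

Next we show that these formal moments come from operators on the field space.

**Lemma 4.2.** *For every $T>0$, there are a density operator $\rho$ and self-adjoint trace class operators $\nu_j$ on $\mathbb C^d\otimes\mathfrak L_T$ which reproduce $\omega,\omega_j$ on plant operators and satisfy*
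$$|\operatorname{Tr}(\nu_jY)|^2\le e_j\operatorname{Tr}(\rho Y^\dagger Y),\tag{4.4}$$
$$\operatorname{Tr}(\rho Y)=\operatorname{Tr}(\rho\,\mathcal T_\delta Y)+\sum_j\int_0^\delta\operatorname{Tr}\big(\nu_j\,i[F_j,\mathcal T_\tau Y]\big)d\tau\tag{4.5}$$
*for all bounded $Y$ on this space and all $0\le\delta\le T$.*

*Proof.* Let $\chi$ be the cyclic vector of the Gelfand–Naimark–Segal representation of $\omega$. By (4.1), $\omega_j(Y)=\langle\chi_j,Y\chi\rangle$ for vectors with $\|\chi_j\|^2\le e_j$.

For $f^i\in\mathcal V$, put $q_t:=a(f^1_t)\cdots a(f^k_t)$. Apply (4.2) to $q_t^\dagger q_t$, which commutes with every $F_j$. The Cauchy–Schwarz inequality gives
$$\Big|\frac d{dt}\|q_t\chi\|^2\Big|\le2\|q_t\chi\|\sum_i\lambda|f^i(t)|\,\Big\|\prod_{i'\ne i}a(f^{i'}_t)\chi\Big\|.$$
Since $q_t\chi\to0$ as $t\to\infty$, induction on $k$ shows that (3.1) holds with $\chi$ in place of $\Psi_t$.

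Fix $Y\in\mathcal P$ and a finite set of creation and annihilation operators. By Wick ordering and this bound, any product of $k$ of them maps $Y\chi$ to a vector of norm at most $c^{k+1}\sqrt{k!}$, with $c$ independent of $k$. Thus $\mathcal P\chi$ consists of entire vectors for the field operators. By Nelson's analytic vector theorem [17, Theorem X.39], their exponential series define unitary operators $\mathcal W(f)$. Multiplication of the series gives the Weyl relations.

We can therefore evaluate $\omega,\omega_j$ on the span of the operators $x\mathcal W(f)$, $f\in\mathcal V$. They remain Hermitian and satisfy (4.1). Apply (4.2) termwise to $x_t\mathcal W(f_t)$ from (3.2) and integrate over $[0,\delta]$. This gives the analogue of (4.5) for $\omega,\omega_j$ on that span.

The space $\mathcal V$ is dense in $L^1\cap L^2$. Indeed, a function in $L^\infty+L^2$ which annihilates $\mathcal V$ has a Laplace transform vanishing to all orders at $1$. Moreover,
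$$\|(\mathcal W(f)-I)\chi\|\le\|f\|_{L^2}+2\lambda\|f\|_{L^1}.$$
With the Weyl relations, this extends the functionals and all the above properties to $f\in L^1\cap L^2$ by continuity. The extended state is regular. The bound $\omega(a(f)^\dagger a(f))\le\lambda^2\|f\|_{L^1}^2$ persists, since second moments are lower semicontinuous under convergence of characteristic functions.

Apply this bound to the normalised indicators of the cells of a dyadic partition of $[0,T]$, in each lost channel. The mean total number of quanta in these modes is at most $|\mathsf l|\lambda^2T$, whatever the partition. A regular state of the Weyl algebra over a pre-Hilbert space is normal in the Fock representation if its mean number of quanta is bounded uniformly over finite-dimensional subspaces [5, Theorem 5.2.14]. Applied to the dyadic step functions, this gives the density operator $\rho$. By continuity, it represents $\omega$ for all $f\in L^2[0,T]$.

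By (4.1), $\omega_j(Y)=\operatorname{Tr}(\Xi_j^\dagger Y\rho^{1/2})$ for a Hilbert–Schmidt operator $\Xi_j$ of squared norm at most $e_j$. Put $\nu_j:=\rho^{1/2}\Xi_j^\dagger$. Then (4.4) holds. Self-adjointness of $\nu_j$ and (4.5) follow by normality, because the span of the operators $x\mathcal W(f)$ is weak-\* dense. ∎

## 5. Realisation of stationary solutions by feedback

Condition (C) is assumed throughout this section. It first allows the controller to remove the correlations between the plant and the fields already lost.

**Lemma 5.1.** *Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ be a unit vector and $\varepsilon>0$. There is a bounded piecewise constant control of finite duration, ending with a two-outcome measurement of the controller, with the following property. For every initial plant state, success has probability at least some fixed $p>0$. Conditionally on success, the state $\varrho$ of the plant and a controller register satisfies $\langle\psi,\varrho\psi\rangle\ge1-\varepsilon$.*

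*Proof.* Choose $\vartheta>0$ so small that each $F_j$ is a polynomial in $E_j:=e^{-i\vartheta F_j}$. Put $E_0=\Lambda_0=I$. A round consists of two intervals of length $\tau$.

In the first interval, use a fresh register in the uniform superposition of $|0\rangle,\dots,|s\rangle$, with $z_j=(\vartheta/\tau)|j\rangle\langle j|$. As $\tau\to0$, this implements a multiple of $\sum_jE_j\otimes|j\rangle$.

In the second interval, use zero control. If $1_k$ denotes the state with one quantum in the constant mode of channel $k$, then
$$U^0_\tau(\phi\otimes\mathrm{vac})=\phi\otimes\mathrm{vac}+\sqrt\tau\sum_k\Lambda_k\phi\otimes1_k+O(\tau)\|\phi\|.$$
Apply to the new accessible field the contraction $\sqrt\tau\,|0\rangle\langle\mathrm{vac}|+\sum_{k\in\mathsf o}|k\rangle\langle1_k|$, as the successful branch of a measurement. After division by $\sqrt\tau$, the result is $\sum_{k\in\{0\}\cup\mathsf o}\Lambda_k\phi\otimes|k\rangle+O(\sqrt\tau)\|\phi\|$. The terms with lost quanta are included in the remainder.

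After $\ell$ rounds, the rescaled successful branch converges to $\sum_wB_w\otimes|w\rangle$, where $B_w$ ranges over products of $\ell$ factors $\Lambda_kE_j$. By (C) and Burnside's theorem, these products span all $d\times d$ matrices for large $\ell$. Some linear map on the registers therefore turns this operator into the isometry $\phi\mapsto\psi\otimes\phi$, with the last factor held by the controller. A multiple of that map is a contraction and is applied as a final successful branch.

The completely positive map describing overall success, divided by a positive number depending on $\tau$, thus converges to $\operatorname{Tr}(\cdot)|\psi\rangle\langle\psi|$. It remains to fix a sufficiently small $\tau$. ∎

The controller will now follow purifications of the state from Lemma 4.2. The control operators needed for this may be very large, so that a small error in the state could be expensive. We prevent this by switching the control off at a rate proportional to its square.

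**Theorem 5.2.** *Suppose (C) holds and $\gamma>\gamma_\infty$. There are $T_0>0$ and a bounded piecewise constant admissible control whose mean cost rate over $[0,T_0]$ is less than $\gamma$ for every initial plant state.*

*Proof.* Put $e:=\sum_je_j$. Constants $C$ below depend only on the plant, the cost and $e$. Fix $\varepsilon\in(0,1)$, and let $\psi_0$ purify the plant state defined by $\omega$.

In a first stage, repeat the procedure of Lemma 5.1 with fresh registers until it succeeds. Limit the number of attempts so that the probability of no success is at most $\varepsilon$. Choose the accuracy so that, conditionally on success, the global state vector $\phi_0$ satisfies
$$\|\phi_0-\psi_0\otimes\xi\|^2\le\varepsilon^3$$
for a unit vector $\xi$. This vector belongs to factors which are never used again, and we omit it. The stage takes at most a time $T_\varepsilon$.

A second stage of length $T$ begins immediately after success. The control is zero for the rest of $[0,T_0]$, where $T_0:=T_\varepsilon+T$. The first stage does not depend on $T$. It therefore suffices to construct, for every $T$, a second stage with mean cost rate at most $\gamma_\infty+C\varepsilon$. One then takes $\varepsilon$ small and $T$ large.

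*Step 1: bounded control operators.* Take $\rho,\nu_j$ from Lemma 4.2. By (4.4) and self-adjointness, $\nu_j$ is supported on the support of $\rho$. Let $\Pi$ be a finite-rank spectral projection of $\rho$ within this support, and put $\nu_j':=\Pi\nu_j\Pi$. By enlarging $\Pi$, the trace norms $\|\nu_j-\nu_j'\|_1$ can be made arbitrarily small, and in particular at most $\varepsilon$. Also $\pm\nu_j'\le M\rho$ for some $M\ge1$. Since $\Pi\rho\Pi\le\rho$, inequality (4.4) holds for $\nu'_j$.

Divide $[0,T]$ into steps of length $\delta$. Let $\rho_k,\nu'_{jk}$ be the reductions of $\rho,\nu_j'$ to $\mathbb C^d\otimes\mathfrak L_{k\delta}$. For $k\ge1$, choose a purification $\psi_k$ of $\rho_k$ with purifying space $\ell^2$, and regard $\psi_0$ in the same way. The formula
$$\langle Y'\psi_k,\zeta_{jk}Y\psi_k\rangle:=\operatorname{Tr}(\nu'_{jk}Y'^\dagger Y)$$
defines a self-adjoint operator of norm at most $M$ on the closure of the vectors $Y\psi_k$. Extended by zero, it commutes with every $Y$ and hence acts only on $\ell^2$. By (4.4), $\|\zeta_{jk}\psi_k\|^2\le e_j$. Thus
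$$Z_k:=\sum_j\zeta_{jk}^2\quad\text{satisfies}\quad\langle\psi_k,Z_k\psi_k\rangle\le e.\tag{5.1}$$

*Step 2: the defect of one step.* Start from $\psi_k$ and hold $z_j=\zeta_{jk}$ for a time $\delta$. Denote the resulting vector by $\tilde\psi_{k+1}$ and its reduction to $\mathbb C^d\otimes\mathfrak L_{(k+1)\delta}$ by $\tilde\rho_{k+1}$. During the step, a unit state vector moves by at most $C(\sqrt\delta+M\delta)$.

Let $\mathsf S_t$ be the isometry of $\mathfrak L$ which increases ages by $t$ and inserts the vacuum. It is strongly continuous in $t$. Trace class operators on $\mathfrak L_T$ are extended to $\mathfrak L$ by the vacuum. At time $t$ within the step, the operator $\nu_j(t)$ in (3.3) is within $CM(\sqrt\delta+M\delta)$ of $\mathsf S_t\nu'_{jk}\mathsf S_t^\dagger$ in trace norm. The latter is the reduction of $\mathsf S_t\nu_j'\mathsf S_t^\dagger$ to ages up to $k\delta+t$. Subtracting (3.3) from (4.5) gives
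$$\|\rho_{k+1}-\tilde\rho_{k+1}\|_1\le C\delta\sum_j\Big(\sup_{t\le\delta}\|\nu_j-\mathsf S_t\nu_j'\mathsf S_t^\dagger\|_1+M\sqrt\delta+M^2\delta\Big).$$
Choosing first $\Pi$ and then $\delta$, we obtain
$$\sum_k\|\rho_{k+1}-\tilde\rho_{k+1}\|_1\le\varepsilon^3,\qquad M^2(\sqrt\delta+M\delta)\le\varepsilon.\tag{5.2}$$

Let $\xi_k^\pm$ purify the positive and negative parts of $\rho_{k+1}-\tilde\rho_{k+1}$. With direct sums taken in the purifying factor, $\tilde\psi_{k+1}\oplus\xi_k^+$ and $\psi_{k+1}\oplus\xi_k^-$ have the same reduction. After enlarging the second summand of the target space, there is therefore an isometry $\mathsf J_k$ of the purifying factor such that
$$\mathsf J_k(\tilde\psi_{k+1}\oplus\xi_k^+)=\psi_{k+1}\oplus\xi_k^-.\tag{5.3}$$
The purifying factor of $\tilde\psi_{k+1}$ consists of $\ell^2$ and the new accessible field. Both are held by the controller.

*Step 3: the control law.* The controller space is a direct sum of an active part $\ell^2$ and an idle part, on which the control is always zero. Let $\phi_k$ be the active component of the actual state vector before step $k$. The controller does three things.

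1. It applies the isometry $\phi\mapsto D_k\phi\oplus(I-D_k^2)^{1/2}\phi$, where $D_k:=(I+\theta\delta Z_k)^{-1}$ and $\theta:=\varepsilon^2/T$. The second summand becomes idle. Put $\phi_k':=D_k\phi_k$.
2. It holds $z_j=\zeta_{jk}$ on the active part for a time $\delta$.
3. It applies $\phi\mapsto\mathsf J_k(\phi\oplus0)$ to the active part. The second summand becomes idle, and the first is $\phi_{k+1}$.

*Step 4: the cost.* Put $g_k:=\psi_k-\phi_k$, $g_k':=\psi_k-\phi_k'$ and $\mathcal E_k:=\langle\phi_k',Z_k\phi_k'\rangle$. Since $g_k=g_k'-\theta\delta Z_k\phi_k'$, (5.1) gives
$$\|g_k\|^2\ge\|g_k'\|^2-2\theta\delta\operatorname{Re}\langle\psi_k-\phi_k',Z_k\phi_k'\rangle\ge\|g_k'\|^2+\theta\delta(\mathcal E_k-e).$$
The evolution during a step is isometric, so (5.3) gives $\|g_{k+1}\|^2\le\|g_k'\|^2+\|\xi_k^+\|^2$. Summing these inequalities and using (5.2), we obtain
$$\|g_k'\|^2+\theta\delta\sum_{i\le k}\mathcal E_i\le2\varepsilon^3+\varepsilon^2e.\tag{5.4}$$
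This bound does not involve $M$. It shows that $\|g_k'\|\le C\varepsilon$ and that the average of $\mathcal E_k$ over all steps is at most $e+2\varepsilon$.

As $\zeta_{jk}$ is self-adjoint and commutes with $S_j$,
$$|\langle\phi_k',S_j\zeta_{jk}\phi_k'\rangle-\operatorname{Tr}(\nu_j'S_j)|\le\|S_j\|\,\|g_k'\|\,(\sqrt{\mathcal E_k}+\sqrt e).$$
Similarly, $|\langle\phi_k',Q\phi_k'\rangle-\omega(Q)|\le C\varepsilon$. The idle part has weight $1-\|\phi_k'\|^2\le C\varepsilon$ and contributes only through $Q$. By (5.2), the cost rate changes by at most $C\varepsilon$ within a step. The mean cost rate of the second stage is therefore at most the left-hand side of (4.3) plus $C\varepsilon$. ∎

*Proof of Theorem 3.2.* By Theorem 3.1, it suffices to find, for each $\gamma>\gamma_\infty$, a stabilising finite-level controller of cost less than $\gamma$. We modify the control from Theorem 5.2 in three steps. A finite-horizon cost is linear in the initial plant state, so its convergence is automatically uniform in that state.

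*Finite memory.* Extend the accessible fields to negative times by the vacuum and label their past by age. The operators $z_j(t)$ then act on a fixed space and are piecewise strongly continuous in $t$. Let $\mathcal V_N^{\mathsf o}$ be the analogue of $\mathcal V_N$ for these fields. Its annihilation operators obey
$$dc(f)=c(f')\,dt+\sum_{k\in\mathsf o}\overline{f_k(0)}\,d\mathsf A_k.$$
In the Laguerre basis, these are the equations of a chain of $N$ identical cavities in each channel, initially in the vacuum. An operator on these modes of the past field can thus be implemented as an operator on the cavities.

Choose increasing finite-dimensional subspaces $\mathfrak K_N\subset\mathfrak K$ with dense union, containing the initial controller vector. Let $\mathfrak M_N$ be the tensor product of $\mathfrak K_N$ with the states of the cavity modes having at most $N$ quanta. Let $\zeta_j^N(t)$ be the compression of $z_j(t)$ to $\mathfrak M_N$. Extend it by zero to the remaining states of $\mathfrak K$ and the cavities, and by the identity to the other modes. These operators converge strongly and boundedly to $z_j(t)$, because the spaces $\mathfrak M_N$ increase to a dense subspace.

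Now restrict the cavity Hamiltonian and coupling operators to $\mathfrak M_N$. The evolution $R_t$ conserves the total number of quanta in the cavities and fields, so it is unchanged on vectors with at most $N$ quanta. The controls $R_t^\dagger\zeta_j^N(t)R_t$ therefore still converge strongly and boundedly to $z_j(t)$. By variation of constants and dominated convergence, so do the state vectors and the costs. Fix $N$ for which the mean cost rate remains below $\gamma$.

*Time invariance.* Add a classical clock which runs cyclically through states $0,\dots,q-1$, with jump rate $q/T_0$. In state $i$, use the outputs $\zeta_j^N(iT_0/q)$. At the jump from $q-1$ to $0$, reset the memory to its initial vector $\kappa$. This is implemented by the coupling operators
$$\sqrt{q/T_0}\,|i+1\rangle\langle i|\quad(i<q-1),\qquad\sqrt{q/T_0}\,|0\rangle\langle q-1|\otimes|\kappa\rangle\langle\alpha|,$$
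where $\alpha$ runs over an orthonormal basis of $\mathfrak M_N$.

As $q\to\infty$, the clock reading during a cycle converges uniformly in probability to the elapsed time, and the cycle length converges to $T_0$ in mean square. The outputs are bounded and piecewise continuous, so the expected cost of a cycle converges. For large $q$, it is at most $\gamma'T_0$ for some $\gamma'<\gamma$, whatever the plant state at the start of the cycle. The cycle lengths are independent with mean $T_0$. Hence the long-run cost is at most $\gamma'$ from every closed-loop state, and in particular in every invariant state.

*Stability.* Add to the controller the coupling operators $\epsilon|\alpha\rangle\langle\alpha'|$ for all pairs of its basis vectors. Perturb its outputs by at most $\epsilon$ so that $I,\zeta_1,\dots,\zeta_s$ are linearly independent, which is possible for large $q$.

The support of a closed-loop invariant state is invariant under all coupling operators and under (2.3). The added operators force it to have the form $\mathfrak V\otimes\mathbb C^D$. Then $\mathfrak V$ is invariant under every $\Lambda_k$ and, by (2.3) and linear independence, under every $F_j$. By (C), every invariant state is faithful. It is therefore unique, since the line through two invariant states would contain a singular one. A unique invariant state of a finite-dimensional Lindblad equation is globally attractive [19].

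As $\epsilon\to0$, the limit points of these states are invariant for the unperturbed closed loop. The cost is therefore less than $\gamma$ for small $\epsilon$. ∎

## 6. Computability of the optimal cost

We call the data $H,\Lambda_k,F_j,Q,S_j$ *algebraic* if all their entries are algebraic numbers.

**Theorem 6.1.** *(a) There is an algorithm which, given algebraic data satisfying (C) and a rational $\varepsilon>0$, returns a solution of (3.6) with some value $\gamma$ and a stabilising finite-level controller of cost less than $\gamma+\varepsilon$.*

*(b) There is no algorithm which, given algebraic data with a Hurwitz matrix $A$ and a basis vector as the initial plant state, always returns $\gamma_*$ to within $1/4$.*

*Proof.* (a) Fix $N$, the controller dimension and the number of its channels. The required objects form a semialgebraic set. The Tarski–Seidenberg procedure decides whether it is empty and otherwise finds a point in it. Enumerating the three integers terminates by Theorem 3.2.

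(b) Consider a probabilistic automaton with states $1,\dots,D$, initial state $1$, rational transition probabilities $p_j(\alpha,\alpha')$ for letters $j=1,\dots,s$, and a set of accepting states. Let $v$ be the supremum of its acceptance probabilities over all words. It is undecidable whether $v>4/5$ or $v\le1/5$, given that one of the two holds [7, 15]. Without changing $v$, we may assume that all states are reachable and that one letter resets every state to $1$.

Take the plant space $\mathbb C^{s+1}\otimes\mathbb C^D$ with initial vector $|0\rangle|1\rangle$, and put
$$F_j=(|0\rangle\langle j|+|j\rangle\langle0|)\otimes I,\qquad H=\sum_j\big(F_j+j|j\rangle\langle j|\otimes I\big).$$
All channels are lost, and their coupling operators are $\sqrt{p_j(\alpha,\alpha')}\,|0\rangle\langle j|\otimes|\alpha'\rangle\langle\alpha|$. The running cost is the projection onto the rejecting states plus $\sum_j(u_j+1)^2$.

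The matrix $G$ acts only on the first factor. The vector $|0\rangle$ is cyclic for it, because the levels $j\ge1$ have distinct energies and are all coupled to $|0\rangle$. A nonzero subspace invariant under $G$ and the coupling operators therefore contains some $|0\rangle|\alpha\rangle$, and then $\mathbb C^{s+1}\otimes|\alpha\rangle$. By resetting and reachability, it is the whole space. As at the end of Section 5, $A$ is Hurwitz.

For any admissible control, expand the evolution in the jumps of the lost channels. Between jumps, the second factor is unaffected, and a jump from level $j$ applies the transition matrix $p_j$ to it. Its distribution at any time is thus a mixture of distributions produced by words. Hence $\gamma_*\ge1-v$.

Conversely, take $u_j=-1$ apart from finitely many short pulses. Each pulse transfers $|0\rangle$ to a chosen $|j\rangle$ and is followed by a long wait. This feeds any given word to the automaton with probability arbitrarily close to one, after which its state is frozen. The pulses do not affect the long-run cost. Therefore $\gamma_*=1-v$, and an approximation within $1/4$ would decide the undecidable alternative. ∎

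Stability of the plant thus cannot replace (C).

## 7. Comparison with measurement-based feedback

Call a control *commutative* if all the operators $z_j(t)$ commute with each other, for all $j$ and $t$. This includes feedback based on the Belavkin filter [4]. It also allows adaptive measurements and quantum memory before the measurement.

**Theorem 7.1.** *Fix $d\ge2$, $r\ge2$ and $s\ge1$, and let each of $r$ channels have efficiency $\eta$. For Lebesgue almost all data $H,\Lambda_k,F_j,Q,S_j$, there are $\eta_0<1$ and a finite-level controller with the following property. For every $\eta\in(\eta_0,1]$, the controller is stabilising and its cost is strictly below the infimum over commutative controls at unit efficiency.*

*Proof.* Stability and the cost of a stabilising finite-level controller persist continuously under small changes of $\eta$. By Theorem 3.2, it suffices to prove a strict gap at $\eta=1$, where $\mathcal P$ is the matrix algebra.

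Consider data for which the $\Lambda_k$ have no common nontrivial invariant subspace. The excluded tuples form a proper complex algebraic set. The remaining data therefore form a connected open set of full measure, on which (C) holds.

Let $\mathcal G_*$ be the predual of $\mathcal G$. A solution of (4.1) and (4.2) is a density matrix $\rho$ together with Hermitian matrices $\nu_j$ supported on its range, such that
$$\mathcal G_*\rho=i\sum_j[F_j,\nu_j].\tag{7.1}$$
Compressing (7.1) to $\ker\rho$ shows that the range of $\rho$ is invariant under all $\Lambda_k$. Hence $\rho$ is invertible. Pairing (3.6) with $\rho$ and using Lemma 4.1 shows that $\gamma_*$ is the minimum of
$$\operatorname{Tr}\Big(Q\rho+\sum_j(2S_j\nu_j+\nu_j\rho^{-1}\nu_j)\Big)$$
subject to (7.1).

Put $K_j:=\nu_j\rho^{-1}$. The second derivative of this function in a feasible direction $(\rho',\nu')$ is $2\sum_j\|(\nu_j'-K_j\rho')\rho^{-1/2}\|_{\mathrm F}^2$. If it vanished in a nonzero direction, the relations $\nu_j=K_j\rho$ would persist along that line until $\rho$ became singular, which is impossible. The minimiser is therefore unique and nondegenerate. Also, $\mathcal G_*$ is invertible on traceless matrices, since the uncontrolled invariant state is unique. By the implicit function theorem, the minimiser is real analytic in the data. Its Lagrange conditions are (3.6) with $\gamma=\gamma_*$ and $Y_i=0$.

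Suppose commutative controls approach $\gamma_*$. By (3.7), there are such controls and horizons $T\to\infty$ along which the time average of $\sum_j\|(z_j-K_j)\Psi_t\|^2$ tends to zero. The averaged plant states converge to the optimal $\rho$, by uniqueness. Let $y(t)$ be $z_1(t)$ clipped to $[-\|K_1\|,\|K_1\|]$. The spectral theorem gives
$$\|(y-K_1)\Psi_t\|\le2\|(z_1-K_1)\Psi_t\|.$$

For $0\le h\le1$, reduce $y(t)|\Psi_{t+h}\rangle\langle\Psi_{t+h}|$ and $y(t)z_j(t+h)|\Psi_{t+h}\rangle\langle\Psi_{t+h}|$ to the plant and average over $t\in[0,T-1]$. Call the results $\Theta(h)$ and $\Theta_j(h)$. Since $y(t)$ commutes with the later controls and evolution, these matrices are Hermitian and
$$\Theta'=\mathcal G_*\Theta-i\sum_j[F_j,\Theta_j].$$
Moreover, $\Theta(0)\to\nu_1$, and $\Theta_j-K_j\Theta\to0$ uniformly in $h$. Thus $\Theta(h)\to e^{h\mathcal K}\nu_1$, where $\mathcal Kx:=\mathcal G_*x-i\sum_j[F_j,K_jx]$. It follows that $K_1e^{h\mathcal K}\nu_1$ is Hermitian for $0\le h\le1$, and hence so is $K_1\mathcal K\nu_1$.

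This is a real analytic condition on the data, and it does not hold identically. Indeed, for $F_j=0$ and Hermitian $\Lambda_k$, we have $\rho=I/d$ and $\nu_1=-S_1/d$. The condition becomes $[S_1,\mathcal G_*S_1]=0$, which fails when $H$ is a large multiple of a matrix not commuting with $S_1$. It therefore holds only on a null set. ∎

## 8. Example: coherent filtering for Pauli variables

Let $X_k(0)=\sigma_k$ be the Pauli matrices, and let $H=0$. Take three channels $\sigma_k/2$, each of efficiency $\eta\in(0,1]$. Then $A=-I_3$ and (C) holds. Consider the filtering cost $(X_3-u)^2$, so that $s=1$, $F_1=0$, $Q=I$ and $S_1=-\sigma_3$.

At level zero, taking the trace in (3.6) gives $\gamma_0\le0$, and $K_1=\sigma_3$, $P=0$ attain this value. Hence $\gamma_*=0$ when $\eta=1$.

For $\eta<1$, let $q_k:=a(f)+a(f)^\dagger$ for $f=\sqrt2e^{-\tau}$ in the $k$th lost channel, and put $g:=\sqrt{(1-\eta)/2}$. By (3.4),
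$$\mathcal G(\sigma_kq_k)=-2\sigma_kq_k+2g,\qquad\mathcal G(q_k^2)=-2q_k^2+2+4g\sigma_kq_k.$$
For real $c$, choose
$$K_1=\sigma_3+ic(\sigma_1q_2-\sigma_2q_1),\qquad P=\sum_{k=1}^2\Big((c-gc^2)\sigma_kq_k-\frac{c^2}2q_k^2\Big).$$
Then $K_1^\dagger K_1=1+\sum_{k=1}^2(c^2q_k^2-2c\sigma_kq_k)$, and so
$$Q+\mathcal G(P)-K_1^\dagger K_1=4gc-2(1+2g^2)c^2.$$
Maximising over $c$ gives the first inequality in
$$\frac{1-\eta}{2-\eta}\le\gamma_2\le\gamma_*\le\frac2{1+\sqrt{1+2\eta}}.$$
The upper bound is the steady-state error of the Kalman-like observer of [22] with homodyne detection of the third channel. It solves $-2p+2-\eta p^2=0$, and clipping the estimate to $[-1,1]$ makes it admissible without increasing the error. The filtered lost fields thus certify a positive error for every quantum observer when $\eta<1$, which the moments of the plant alone cannot do.

## 9. Conclusion

For finite-level plants with vacuum inputs and Hamiltonian actuation satisfying (C), the method of moments determines the optimal mean square cost of coherent feedback under arbitrary losses. Every value below the optimum has a polynomial Riccati certificate, and every value above it is beaten by a stabilising finite-level controller. The optimum is therefore computable, whereas stability alone does not make it so. The proof gives no convergence rate for the hierarchy and no explicit bound on the controller dimension. It also does not cover actuation through input fields whose reflections are lost.
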